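# A Sharp Exponent for Overinvestment in Electric Vehicle Charging with Heterogeneous Price Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The underinvestment theorem of Yu, Li and Tong is examined in their sequential game between logit consumers and a monopoly investor in electric vehicle (EV) charging stations. That theorem says that the market builds fewer stations than a social planner who selects the sites and leaves pricing to the investor. Sites are assumed here to have bounded attributes and a common building cost that tends to zero. With identical consumers and sites, the shortfall is shown to be only a fraction of order $1/\ln N$ of the $N$ stations built.

An arbitrarily small spread in the sensitivity to charging prices can reverse the comparison. If sensitivities differ by a factor of at most $R$ and surplus is counted in money, the market builds at most $n^{1+\ln R+o(1)}$ stations when the planner builds $n$. This exponent is best possible. Every exponent strictly between $1$ and $1+\ln R$ is attained by a fixed, specially constructed population along a sequence of building costs tending to zero. The construction works for every positive strength of the indirect network effect and allows a separate price at each station.

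## 1. Introduction

Public support for EV charging rests on the view that private investors build too few stations. Stations make EVs more attractive, and the builder collects only part of the benefit. Empirical studies find substantial indirect network effects of this kind in the United States (Li et al., 2017) and Norway (Springel, 2021).

Yu, Li and Tong (2016) gave this view a theoretical basis. In their game a monopoly investor selects sites and prices, and consumers then select vehicles and stations. Their Theorem 5 states that, in a large network, a planner who controls the sites but not the prices builds more stations than the investor.

Their consumers share one price coefficient, a restriction that empirical demand models usually drop. We ask how strong the underinvestment theorem is under this restriction, and how much of it remains without it.

### 1.1 Summary of results

Let $N^*$ and $N^{**}$ be the numbers of stations built by the investor and the planner. Throughout, site attributes are bounded and every station costs the same amount $F$. Large networks arise as $F\to0$.

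For identical consumers and sites, we show that $N^{**}/N^*-1$ is asymptotic to an explicit constant divided by $\ln N^*$. The underinvestment theorem therefore cannot be strengthened by any constant factor.

We then let the price coefficient have an arbitrary distribution on $[1,R]$. When surplus is counted in money, we prove

$$1-o(1)\ \le\ \frac{\ln N^*}{\ln N^{**}}\ \le\ 1+\ln R+o(1).$$

The main result is that the upper bound is best possible for every $R>1$. We construct a population for which the market overbuilds by nearly this power at arbitrarily large network sizes. The population does not depend on the sites, the EV price or the strength of the network effect. At those sizes, all but an arbitrarily small fraction of consumers are worse off with the market's larger network. The sharp exponent is also found for the original objective of Yu et al., which adds utility directly to profit.

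The example exploits the fact that markups grow with the logarithm of the number of stations. Past a critical network size, the investor switches from a tariff aimed at nearly everyone to one aimed at the least price-sensitive drivers. The planner stops at that size and the investor continues. The main difficulty is to rule out all tariffs that mix cheap and expensive stations, since these could smooth the switch.

### 1.2 Related works and organization

Spence (1975) showed that a monopolist may supply too much or too little quality. The possibility of a reversal is in the spirit of his result. Excess variety under free entry is established by Anderson, de Palma and Nesterov (1995), and Anderson and de Palma (2006) find too few products per firm in nested demand systems. Badia, Berry and Wei (2019) study investment in charging spots in a different model. We know of no earlier sharp bound on the ratio of the two network sizes in the present game.

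Three ideas are borrowed. Lemma 1 is a logit version of the posted-price argument of Myerson (1981) and Riley and Zeckhauser (1983). The quantity $1+\ln R$ is the familiar worst ratio of surplus to monopoly revenue, attained by equal-revenue demand (see Kremer and Snyder, 2018), and our population is a perturbation of that demand. Switching between mass-market and niche pricing is studied by Johnson and Myatt (2006). What is new is that this ratio is the exact worst-case exponent of overinvestment. The equal-markup rule used by Yu et al. fails under mixed logit demand (Li et al., 2019), so our proofs treat arbitrary price vectors.

Sec. 2 describes the game. Sec. 3 bounds profit and surplus, and Sec. 4 compares the investor with the planner. Policy and robustness are discussed in Sec. 5, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2. A Sequential Game Model

The game is that of Yu et al., except that their coefficient $\alpha_2$, written $a$ here, varies across consumers.

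### 2.1 The investor's decision model

The investor selects a set $\mathcal C$ of sites and a charging price $\rho_i$ at each. We write

$$N=|\mathcal C|,\qquad L=\ln(N+3),$$

and make the following assumptions.

- **A1.** Site $i$ has a favorability rating $f_i$ and a marginal cost $c_i$, with $|f_i|,|c_i|\le K$. Each station costs $F$ to build.
- **A2.** The finite list of sites and the budget may depend on $F$. They allow at least $\lfloor1/F\rfloor$ stations.
- **A3.** Prices are chosen separately in $[0,\infty]$. A station with an infinite price is closed and is omitted from all sums.

### 2.2 The consumer's decision model

- **B1.** There is a unit mass of consumers. The price sensitivity $a$ has a distribution $\mu$ on $[1,R]$, called the *population*. The lower endpoint is a choice of monetary unit. All other coefficients are common.
- **B2.** Charging at $i\in\mathcal C\cup\{0\}$ gives utility $\alpha_1f_i-a\rho_i+\epsilon_i$, with independent type I extreme value shocks. Option $0$ is home charging at a fixed finite price $\rho_0\ge0$.
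- **B3.** The vehicle preferences $\epsilon_E,\epsilon_G$ are either independent type I extreme value variables, or $\epsilon_E$ is uniform on $[0,1]$ and $\epsilon_G=1-\epsilon_E$.

The expected charging utility (up to a constant), the choice probabilities and the mean price paid are

$$y(a)=\ln\sum_{i\in\mathcal C\cup\{0\}}e^{\alpha_1f_i-a\rho_i},\qquad P_i(a)=e^{\alpha_1f_i-a\rho_i-y(a)},\qquad \bar\rho(a)=\sum_iP_i(a)\rho_i=-y'(a).$$

We use these formulas on all of $[0,R]$. The function $y$ is convex, nonincreasing and bounded below by a constant.

An EV gives utility $V_E=\beta_1y(a)-\beta_2p_E+\Phi+\epsilon_E$. Here $p_E$ is its price, $\Phi$ is a constant, and $\beta_1>0$ measures the indirect network effect. The utility $V_G$ of a gasoline vehicle is a constant plus $\epsilon_G$. In the two cases of B3, the probability of buying an EV is

$$\eta(a)=\frac{e^{\beta_1y(a)}}{e^{\beta_1y(a)}+C}\qquad\text{or}\qquad \eta(a)=\Big[\frac{1+\beta_1y(a)-\ln C}{2}\Big]_0^1,$$

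where $C>0$ is a constant and the brackets denote truncation to $[0,1]$.

Let $D=\eta(1-P_0)$ be the demand for public charging. In both cases $1-\eta\le Ce^{-\beta_1y}$, and $P_0=O(e^{-y})$. Hence

$$1-D(a)=O\big(e^{-by(a)}\big),\qquad b=\min\{1,\beta_1\}.\tag{1}$$

### 2.3 The market and the social planner

The operational profit is

$$\Pi=\int\eta(a)\sum_{i\in\mathcal C}P_i(a)(\rho_i-c_i)\,d\mu(a).$$

For every $\mathcal C$, the investor sets prices to maximize $\Pi$. A maximizer exists by compactness. All ties may be broken arbitrarily.

Fix a positive, continuous, nonincreasing welfare weight $\lambda$ on $[1,R]$. Consumer surplus is

$$S=\int\frac{\lambda(a)}{\beta_1}\,\mathbb E\max\{V_E,V_G\}\,d\mu(a)=\int\lambda(a)y(a)\,d\mu(a)+O(1).\tag{2}$$

The market solution $\mathcal C^*$ maximizes $\Pi-FN$. The planner's solution $\mathcal C^{**}$ maximizes $W=\Pi+S-FN$, evaluated at the investor's prices. Their sizes are $N^*$ and $N^{**}$. The results are stated in terms of

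$$\Gamma=1+\lambda(1)\Big(1-\frac1R\Big)+\int_1^R\lambda(a)\Big(1-\frac aR\Big)da.\tag{3}$$

The weight $\lambda(a)=1/a$ counts surplus in money and gives $\Gamma=1+\ln R$. The objective of Yu et al. corresponds to a constant $\lambda$ and gives $\Gamma=1+\lambda(R-1/R)/2$.

Outside Appendix B, the constants in $O(\cdot)$ do not depend on $F$, $\mathcal C$, the station prices or $\mu$.

## 3. Investor Decisions

### 3.1 A bound for arbitrary prices

Define

$$M(a)=\mu([0,a]),\qquad m=\max_{1\le a\le R}\frac{M(a)}a,\qquad \phi(a)=a-\frac{M(a)}m .$$

The maximum exists by upper semicontinuity. We have $1/R\le m\le1$ and $\phi\ge0$ on $[0,R]$.

A single price $L/a$ attracts roughly the consumers with sensitivity below the cutoff $a$, and earns about $LM(a)/a$. Thus $\phi(a)$ measures how far this cutoff is from optimal.

**Lemma 1.** *For all sites and prices, $\Pi\le m(L-\Delta)+O(1)$, where*

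$$\Delta=\big(L-y(0)\big)+y(R)+\phi(R)\bar\rho(R)+\int_0^R\phi(a)y''(a)\,da.\tag{4}$$

*The first two terms are at least $-O(1)$, and the last two are nonnegative.*

*Proof.* Prices are nonnegative and $\eta\le1$, so $\Pi\le\int\bar\rho\,d\mu+K$. Since $\bar\rho(a)=\bar\rho(R)+\int_a^Ry''$, Fubini's theorem gives

$$\int\bar\rho\,d\mu=M(R)\bar\rho(R)+\int_0^RMy''.$$

Substitute $M(a)=m(a-\phi(a))$ and use $R\bar\rho(R)+\int_0^Ray''\,da=y(0)-y(R)$. The right side becomes $m(L-\Delta)$. The remaining claims follow from $y(0)\le L+O(1)$ and the properties of $y$ in Sec. 2.2. ∎

### 3.2 Optimal profit and consumer surplus

**Theorem 1 (Profit and surplus).** *For every population and every set of sites, optimal prices satisfy*

$$mL-O(\ln L)\le\Pi\le mL+O(1),\qquad -O(1)\le S\le(\Gamma-1)mL+O(\ln L).$$

*Each of the four terms in (4) is $O(\ln L)$.*

*Proof.* Let $a^*$ attain $m$. For large $L$, charge $\rho=(L-b^{-1}\ln L)/a^*$ at every station. For $a\le a^*$ we have $y(a)\ge b^{-1}\ln L-O(1)$, so $D(a)\ge1-O(1/L)$ by (1). The profit is at least

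$$\rho M(a^*)-O(1)=mL-O(\ln L).$$

For bounded $L$, closing all stations gives the same lower bound. Lemma 1 now gives the upper bound on $\Pi$ and the claim about (4).

In particular $y(R)=O(\ln L)$. By convexity, $y(a)\le(1-a/R)L+O(\ln L)$. Let $g(a)=\lambda(a)(1-a/R)$ on $[1,R]$, and extend it by the value $g(1)$ on $[0,1]$. This function is nonnegative and nonincreasing, and $M(a)\le ma$. Integrating over level sets gives

$$\int g\,d\mu\le m\int_0^Rg=m(\Gamma-1).$$

The bounds on $S$ follow from (2). ∎

Profit thus grows logarithmically under both preference distributions. This differs from part 2 of Theorem 3 of Yu et al., which gives a bounded markup for uniform preferences. The first-order condition behind that statement applies only while $\eta<1$.

## 4. Social Welfare Optimization

### 4.1 Bounds for all populations

**Theorem 2 (Range of the distortion).** *Assume A1–A3 and B1–B3, and let $T=\ln(1/F)\to\infty$. Uniformly over populations on $[1,R]$,*

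$$\ln N^*=T+O(\ln T),\qquad \frac T\Gamma-O(\ln T)\le\ln N^{**}\le T+O(\ln T).$$

*Moreover, $W(\mathcal C^*)\ge(1/\Gamma-o(1))\,W(\mathcal C^{**})$.*

*Proof.* By Theorem 1, any set of $\lfloor1/F\rfloor$ stations gives each objective a value of at least $mT-O(\ln T)>0$. Each objective is at most $O(L)-FN$. Both solutions therefore have $N=O(L/F)$, which implies $L\le T+O(\ln T)$.

The investor's objective is at most $mL+O(1)$, and the planner's is at most $\Gamma mL+O(\ln L)$. Comparing these with $mT-O(\ln T)$ gives the lower bounds. Finally, $W(\mathcal C^*)\ge mT-O(\ln T)$ and $W(\mathcal C^{**})\le\Gamma mT+O(\ln T)$. ∎

The market can therefore underbuild by at most a polylogarithmic factor.

### 4.2 Identical consumers

**Theorem 3 (Size of the underinvestment).** *Suppose in addition that $R=1$, all sites have the same fixed attributes, and at least $F^{-2}$ stations are allowed. As $F\to0$,*

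$$\frac{N^{**}}{N^*}=1+\frac{\lambda(1)+o(1)}{b'\ln N^*},$$

*where $b'=\min\{1,\beta_1\}$ for extreme value vehicle preferences and $b'=1$ for uniform ones.*

*Proof.* See Appendix A. ∎

In a large network, higher prices capture almost all the value of an extra station. The investor and the planner then have nearly the same incentive to build.

### 4.3 Heterogeneous consumers

The main result shows that the exponent $\Gamma$ in Theorem 2 cannot be lowered.

**Theorem 4 (Overinvestment).** *Let $R>1$, $1<\Gamma'<\Gamma$ and $\zeta>0$. There are a population $\mu$ on $[1,R]$ and a sequence $L_k\to\infty$, depending only on $R,\lambda,\Gamma',\zeta$, with the following property.*

*Take any market with this population that satisfies A1–A3 and B1–B3, and any $\gamma\in(1,\Gamma']$. Along the building costs $F=e^{-\gamma L_k}$,*

$$\ln N^{**}\sim L_k\qquad\text{and}\qquad N^*=(N^{**})^{\gamma+o(1)}.$$

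*For large $k$, all but at most a fraction $\zeta$ of consumers have strictly lower charging utility $y(a)$ under $\mathcal C^*$ than under $\mathcal C^{**}$.*

*Proof.* See Appendix B. ∎

Under extreme value preferences, each of these consumers is strictly less likely to buy an EV in the larger network. The proof also shows that the welfare fraction $1/\Gamma$ in Theorem 2 is best possible.

## 5. Discussions

### 5.1 Effects of subsidies and price control

A fixed purchase subsidy changes only the constant $C$. A station subsidy or tax at a fixed rate multiplies the investor's cost by a constant. Neither changes the conclusion $\ln N^*\sim T$, so neither closes the gap in Theorem 4.

The gap does depend on the planner's inability to set prices. Convexity gives $\bar\rho(a)+y(a)/a\le y(0)/a$. With $\lambda(a)=1/a$, it follows that $\Pi+S\le L\int a^{-1}d\mu+O(1)$ at all prices, and bounded prices attain this up to $O(1)$. A planner who also sets prices would therefore build $F^{-1+o(1)}$ stations. The planner of Theorem 4 withholds stations because this is the only available way to keep prices low.

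### 5.2 Scope of the example

The proofs of Theorems 1, 2 and 4 use the vehicle choice only through (1), (2) and $0\le\eta\le1$. They remain valid if $\beta_2$ is a bounded measurable function of $a$, so consumers may also differ in their sensitivity to the EV price.

The population in Theorem 4 is special, because $M(a)/a$ has two exact maximizers. This tie lets the reversal recur at arbitrarily large scales. It is not needed at a single scale. For fixed $F$, profit and surplus are weakly continuous in $\mu$, uniformly over sites and prices, and the proof uses optimality only up to an additive constant. The reversal at a given large $k$ therefore persists for all sufficiently close populations, including some with finitely many types and some with smooth densities.

### 5.3 A numerical illustration

The following calculation suggests that the mechanism also operates at moderate sizes. It restricts the investor to a single price and is not part of any proof.

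Take extreme value preferences, $\beta_1=1$, $\rho_0=c_i=0$ and $e^{\alpha_1f_i}=e^{\alpha_1f_0}+C$. Let 60% of consumers have $a=1$ and the rest $a=2$. Then $D(a)=Ne^{-a\rho}/(1+Ne^{-a\rho})$, and public charging gives a monetary gain of $a^{-1}\ln(1+Ne^{-a\rho})$.

| Stations | Best single price | Operational profit | Consumer gain |
|---|---|---|---|
| 900 | 3.5 | 2.66 | 2.14 |
| 1,000 | 5.2 | 2.70 | 1.14 |
| 10,000 | 7.3 | 3.83 | 1.22 |

At $F=5\times10^{-5}$, the investor prefers the largest of these networks and the planner prefers the smallest.

## 6. Conclusion

This paper has measured how far the underinvestment theorem extends in large networks with bounded site attributes and equal building costs. With identical consumers and sites, the relative shortfall vanishes like $1/\ln N$. With price sensitivities spread over a factor $R$, the market can overbuild relative to a planner who does not control prices. The worst-case exponent is exactly $\Gamma$, which equals $1+\ln R$ for monetary surplus.

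The results are asymptotic and inherit the logit model's unbounded taste for variety and its lack of congestion. The exact polylogarithmic factor of underinvestment and the worst exponent for a fixed number of consumer types remain open.

## Appendix A. Proof of Theorem 3

Let every site have attributes $(f,c)$. Given $\sum_{i\in\mathcal C}e^{-\rho_i}$, total demand is fixed and revenue is proportional to $\sum_{i\in\mathcal C}\rho_ie^{-\rho_i}$. By concavity of $-x\ln x$, a single price $\rho$ is optimal.

Put $q_0=e^{\alpha_1f_0-\rho_0}$ and

$$z=\ln\frac{Ne^{\alpha_1f-\rho}}{q_0},\qquad \ell=\ln\frac{Ne^{\alpha_1f-c}}{q_0}.$$

Then $y=\ln q_0+\ln(1+e^z)$, demand is $D(z)=\eta e^z/(1+e^z)$, and $\Pi=(\ell-z)D(z)$.

For fixed $Z$ and $z\le Z$, the profit is at most $\ell D(Z)+O(1)$, and $D(Z)<1$. By Theorem 1, the optimal $z$ must tend to infinity with $\ell$.

For large $z$, we have $1/D=1+e^{-z}$ in the uniform case. In the extreme value case,

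$$1/D=(1+e^{-z})\big(1+Cq_0^{-\beta_1}e^{-\beta_1z}(1+e^{-z})^{-\beta_1}\big).$$

These are convergent power series in $e^{-z}$ and $e^{-\beta_1z}$. Hence, for some $A>0$,

$$1-D\sim Ae^{-b'z},\qquad D'\sim b'Ae^{-b'z},\qquad D''\sim-b'D'.$$

The first-order condition is $\ell=z+D/D'$. Its right side has derivative $2-DD''/(D')^2\sim b'\ell$. So for large $\ell$ the optimum $z(\ell)$ is unique and smooth, with

$$z'(\ell)\sim\frac1{b'\ell},\qquad \frac{d}{d\ell}D(z(\ell))=O(\ell^{-2}).\tag{5}$$

The envelope theorem gives $d\Pi/d\ell=D$. The derivative of $\mathbb E\max\{V_E,V_G\}$ in $y$ is $\beta_1\eta$, so $dS/d\ell=\lambda(1)Dz'$.

By Theorem 2, both $N^*$ and $N^{**}$ tend to infinity and are $o(F^{-2})$. Each therefore lies within distance one of a critical point of its objective, regarded as a function of real $N$. These critical points satisfy, respectively,

$$FN=D\qquad\text{and}\qquad FN=D\,(1+\lambda(1)z').$$

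Both have $N\sim1/F$, so their values of $\ell$ differ by $o(1)$. By (5), their values of $D$ differ by $o(\ell^{-2})$. Dividing the two equations proves the theorem, since rounding contributes only $O(1/N^*)$. ∎

## Appendix B. Proof of Theorem 4

We construct the population, determine the optimal prices near each scale $L_k$, and then solve the planner's problem. Constants in this appendix may depend on the population and on the limits $s,t$ introduced below.

### B.1 The population

Fix $0<\varepsilon<\min\{1,R-1\}/4$ and put

$$a_1=1+\varepsilon^2,\qquad a_+=a_1+\varepsilon,\qquad a_2=R-\varepsilon,$$

so that $a_1<a_+<a_2$. Let

$$L_{k+1}=L_k^6,\qquad \delta_k=\frac{a_2\ln L_k}{2L_k}.$$

Choose $L_1$ so large that $\sqrt{\delta_1}<\varepsilon$ and $\sqrt{\delta_{k+1}}\le L_k^{-2}<\delta_k$ for all $k$.

Let $\psi(h)$ be the Lebesgue measure of $[0,h]\setminus\bigcup_k[\delta_k,\sqrt{\delta_k}]$. This function is nondecreasing, 1-Lipschitz and positive for $h>0$. For every $k$,

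$$\psi(h)\ge\min\{h,\delta_k\}-L_k^{-2},\qquad \psi(\sqrt{\delta_k})\le\delta_k.\tag{6}$$

Define

$$\phi(a)=\begin{cases}a,&0\le a<1,\\ \sqrt{a_1-a},&1\le a<a_1,\\ \min\{a-a_1,\varepsilon\},&a_1\le a<a_2,\\ \psi(a-a_2),&a_2\le a\le R.\end{cases}$$

The function $a-\phi(a)$ is nondecreasing, right-continuous and zero on $[0,1)$. With $m=1/(R-\phi(R))$, the function $M(a)=m(a-\phi(a))$ is therefore the distribution function of a population $\mu$ on $[1,R]$.

Since $\phi\ge0$ vanishes exactly at $0$, $a_1$ and $a_2$, these $m$ and $\phi$ agree with Sec. 3.1.

### B.2 Optimal prices

The first lemma holds for any prices. It says that if one type often pays far less than her mean price, then less sensitive types pay a much higher mean price.

**Lemma 2.** *For $0<h\le a\le R$ and $d>0$,*

$$d\sum_{i:\ \rho_i\le\bar\rho(a)-d}P_i(a)\ \le\ \bar\rho(a-h)-\bar\rho(a)+\frac{\ln2}h .$$

*Proof.* Let $X=\rho_i-\bar\rho(a)$, with $i$ drawn from $P(a)$. Since $\mathbb EX=0$, the left side is at most $\mathbb EX^-=\mathbb EX^+$. By Jensen's inequality,

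$$e^{h\mathbb EX^+}\le\mathbb Ee^{hX^+}\le1+\mathbb Ee^{hX}\le2\,\mathbb Ee^{hX}.$$

Finally, $\ln\mathbb Ee^{hX}=y(a-h)-y(a)-h\bar\rho(a)\le h\big(\bar\rho(a-h)-\bar\rho(a)\big)$. ∎

**Lemma 3.** *For infinitely many $k$, take a set of sites with optimal prices, and suppose that $L/L_k\to t\in(0,\infty)$. Every subsequence has a further subsequence along which, for some $s\in[0,1]$ and uniformly on $[0,R]$,*

$$\frac{y(a)}L\to s\Big(1-\frac a{a_1}\Big)^++(1-s)\Big(1-\frac a{a_2}\Big)^+.\tag{7}$$

*If $t<1$ then $s=0$. If $t>1$ then $s=1$.*

*Proof.* **Step 1: the limiting shape.** By Theorem 1, the quantities $\int\phi y''$, $\bar\rho(R)$, $y(R)$ and $L-y(0)$ are all $O(\ln L)$. Here we use $\phi(R)>0$. Thus $\bar\rho$ falls by only $O(\ln L)$ across any interval on which $\phi$ is bounded away from zero.

Put $w=\bar\rho(a_2)$ and $u=\bar\rho(1)-w$. Both are nonnegative, and $u+w\le y(0)-y(1)=O(L)$. For fixed small $h>0$, up to errors $O_h(\ln L)$, the function $\bar\rho$ equals $u+w$ on $[1,a_1-h]$, equals $w$ on $[a_1+h,a_2]$, and vanishes on $[a_2+h,R]$. Also,

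$$\int_0^1\big(\bar\rho(a)-\bar\rho(1)\big)da=\int_0^1ay''\,da=O(\ln L).$$

The omitted intervals contribute $O(hL)$ to any integral of $\bar\rho$. Integrating, and letting $h\to0$ after $k\to\infty$, gives

$$y(a)=u(a_1-a)^++w(a_2-a)^++o(L).$$

At $a=0$ this says $a_1u+a_2w=L+o(L)$. Pass to a subsequence with $a_1u/L\to s$ and $a_2w/L\to1-s$. This proves (7).

**Step 2: two trial tariffs.** In this step, until (8), $y$ and $D$ refer to the trial prices.

*The low tariff.* Let $a^*=a_2+\sqrt{\delta_k}$, and charge $\rho=L/a^*$ everywhere. Then $y(a)\ge(a^*-a)\rho-O(1)$. By (1), the profit is at least

$$\rho M(a^*)-O\Big(\rho\int_{a\le a^*}e^{-b(a^*-a)\rho}\,d\mu\Big)-O(1).$$

Types $a\le a_2$ contribute $o(1)$ to the error, because $\rho\sqrt{\delta_k}$ has order $\sqrt{L\ln L}$. On $(a_2,a^*]$ the population has density at most $1$, so these types contribute $O(1)$. By (6), the profit is at least

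$$m\Big(L-\frac{\delta_kL}{a_2}\Big)-O(1)=m\Big(L-\big(\tfrac t2+o(1)\big)\ln L\Big).$$

*The high tariff.* Let $\ell=(\ln L)^2$. Charge $\rho'$ at $\lceil e^\ell\rceil$ stations and $\rho'+r$ at the others, where

$$\rho'=\frac{\ell-\sqrt{\ln L}}{a_2},\qquad r=\frac{L-\ell-\frac12\ln L}{a_1}.$$

The cheap stations ensure $y(a)\ge\ell-a\rho'-O(1)$. By (1), we have $\rho'(1-D(a))=o(1)$ uniformly for $a\le a_2$, and $r(1-D(a))=o(1)$ uniformly for $a\le a_1$.

The share of type $a$'s public charging done at cheap stations is

$$O(e^{\ell-L+ar})=O\big(L^{-1/2}e^{-(a_1-a)r}\big).$$

Since $\mu([a_1-h,a_1])=O(\sqrt h)$ for all $h>0$, we have $\int_{a\le a_1}e^{-(a_1-a)r}d\mu=O(r^{-1/2})$. The surcharge lost on types $a\le a_1$ is therefore $O(rL^{-1/2}r^{-1/2})=O(1)$. The profit is at least

$$\rho'M(a_2)+rM(a_1)-O(1)=m\Big(L-\big(\tfrac12+o(1)\big)\ln L\Big).$$

Optimal prices do at least as well as both tariffs. By Lemma 1, they satisfy

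$$\int_0^R\phi y''\le\Big(\frac{\min\{1,t\}}2+o(1)\Big)\ln L.\tag{8}$$

**Step 3: the loss near $a_1$.** We show that if $s>0$, then

$$\int_0^{a_+}\phi y''\ge\big(\tfrac12-o(1)\big)\ln L.\tag{9}$$

Let $a_-=a_1-1/L$, which exceeds $1$ for large $L$. On $[1/2,a_-]$ we have $\phi\ge L^{-1/2}$, so

$$\bar\rho(1/2)-\bar\rho(a_-)=O(\sqrt L\ln L).\tag{10}$$

Hence $d=\bar\rho(a_-)-\bar\rho(a_+)$ equals $u+o(L)$ and has order $L$.

Let $A=\{i:\rho_i\le\bar\rho(a_-)-d/2\}$, and write $P_A=\sum_{i\in A}P_i$. Lemma 2 with $h=1/2$, together with (10), gives

$$P_A(a_-)=O(L^{-1/2}\ln L).\tag{11}$$

The relative entropy of the two choice distributions is

$$J=\sum_iP_i(a_+)\ln\frac{P_i(a_+)}{P_i(a_-)}=y(a_-)-y(a_+)-(a_+-a_-)\bar\rho(a_+)=\int_{a_-}^{a_+}(a-a_-)y''\,da.$$

On this interval $a-a_-\le\phi(a)+1/L$. Therefore

$$J\le\int_{a_-}^{a_+}\phi y''+O(1)=O(\ln L).\tag{12}$$

If $i\notin A$, then $\rho_i>\bar\rho(a_+)+d/2$, and

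$$\ln\frac{P_i(a_+)}{P_i(a_-)}=J-(a_+-a_-)\big(\rho_i-\bar\rho(a_+)\big)\le J-\frac{\varepsilon d}2\to-\infty.$$

Thus $P_A(a_+)\to1$. Apply the log-sum inequality to $A$ and its complement, and use (11):

$$J\ge P_A(a_+)\ln\frac1{P_A(a_-)}-\ln2\ge\big(\tfrac12-o(1)\big)\ln L.$$

With (12), this proves (9).

**Step 4: the loss near $a_2$.** We show that

$$\int_{a_2}^R\phi y''\ge\Big(\min\Big\{1,\frac{(1-s)t}2\Big\}-o(1)\Big)\ln L.\tag{13}$$

We may assume $s<1$, so that $w$ has order $L$. Fix $\theta\in(0,1)$. Since $\phi=\varepsilon$ on $[a_+,a_2)$, we have $\bar\rho(a_+)-\bar\rho(a_2)=O(\ln L)$.

By Lemma 2 with $h=a_2-a_+$ and $d=\theta w$, type $a_2$ pays at most $(1-\theta)w$ with probability $O_\theta(\ln L/L)$. Prices are nonnegative, so

$$e^{y(a_2+\delta_k)-y(a_2)}=\sum_iP_i(a_2)e^{-\delta_k\rho_i}\le O_\theta\Big(\frac{\ln L}L\Big)+e^{-(1-\theta)\delta_kw}.$$

Here $\delta_kw=\big((1-s)t/2+o(1)\big)\ln L$. Since $\theta$ is arbitrary, $y(a_2)-y(a_2+\delta_k)$ is at least the right side of (13). On the other hand, (6) gives

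$$\begin{aligned}y(a_2)-y(a_2+\delta_k)&=\delta_k\bar\rho(R)+\int_{a_2}^R\min\{a-a_2,\delta_k\}\,y''\,da\\&\le\delta_k\bar\rho(R)+L_k^{-2}w+\int_{a_2}^R\phi y''.\end{aligned}$$

The first two terms tend to zero, which proves (13).

**Step 5: comparison.** Combining (8), (9) and (13) yields

$$\tfrac12\,\mathbf 1\{s>0\}+\min\Big\{1,\frac{(1-s)t}2\Big\}\le\frac{\min\{1,t\}}2 .$$

If $t<1$, the right side is below $1/2$, so $s=0$. If $t>1$, the right side equals $1/2$. The left side exceeds $1/2$ both when $s=0$ and when $0<s<1$, so $s=1$. ∎

### B.3 The planner's decision

For $j=1,2$, put

$$\Gamma_j=1+\frac1m\int\lambda(a)\Big(1-\frac a{a_j}\Big)^+d\mu(a).$$

On $[1,R]$ we have $0\le\phi\le\varepsilon$. As $\varepsilon\to0$, the measure $\mu/m$ therefore converges weakly to a unit atom at $1$ plus Lebesgue measure on $[1,R]$. Hence $\Gamma_1\to1$, and $\Gamma_2\to\Gamma$ by (3). Fix $\varepsilon$ so small that

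$$\Gamma'\,\Gamma_1<\Gamma_2,\qquad 3\varepsilon<\zeta,\qquad \Gamma\varepsilon<1/R.$$

Along any sequence satisfying $L/L_k\to t$ and (7), Theorem 1 and (2) give

$$\frac{\Pi+S}{mL_k}\to t\big(s\Gamma_1+(1-s)\Gamma_2\big).\tag{14}$$

Now let $F=e^{-\gamma L_k}$ with $1<\gamma\le\Gamma'$. By Theorem 2, $\ln N^*\sim\gamma L_k$. By Lemma 3, the market solution has $s=1$.

For any $t'\in(0,1)$, the planner can build $\lfloor e^{t'L_k}\rfloor$ stations at cost $o(1)$. By Lemma 3 and (14), this gives welfare $(t'\Gamma_2+o(1))mL_k$. Hence

$$W(\mathcal C^{**})\ge(\Gamma_2-o(1))\,mL_k.$$

Consider any subsequence along which the planner's solutions have limits $t$ and $s$. Theorem 2 gives $\gamma/\Gamma\le t\le\gamma$. Building costs are nonnegative, so (14) implies

$$t\big(s\Gamma_1+(1-s)\Gamma_2\big)\ge\Gamma_2.$$

This excludes $t<1$. If $t>1$, then $s=1$ and the left side is at most $\Gamma'\Gamma_1<\Gamma_2$, which is also impossible. Thus $t=1$, and the inequality forces $s=0$. Every subsequence has a further subsequence of this kind, so $\ln N^{**}\sim L_k$ and $N^*=(N^{**})^{\gamma+o(1)}$.

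It remains to compare utilities. By (7), the market solution has

$$y(a)\le(\Gamma\varepsilon^2+o(1))L_k\qquad\text{for all }a\in[1,R],$$

while the planner's solution has

$$y(a)\ge(\varepsilon/R-o(1))L_k\qquad\text{for all }a\le R-2\varepsilon.$$

The second bound exceeds the first for large $k$. The remaining types have mass $M(R)-M(R-2\varepsilon)\le3\varepsilon<\zeta$. This proves Theorem 4. ∎

Finally, (14) gives $\limsup W(\mathcal C^*)/W(\mathcal C^{**})\le\gamma\Gamma_1/\Gamma_2$. This bound approaches $1/\Gamma$ as $\gamma\to1$ and $\varepsilon\to0$, so the welfare bound in Theorem 2 is sharp as well.
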